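# The Price of an Availability Sequence in Sleeping Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In sleeping dueling bandits, a learner compares two of $K$ arms in each of $T$ rounds, and an adversary decides which arms are available. We ask how much a given availability sequence costs when preferences are arbitrary, with no total order and no Condorcet winner. We define a combinatorial quantity $\Gamma$ of the sequence. We prove that it equals the minimax regret, up to logarithmic factors, for every sequence that keeps a constant fraction of the arms available in each round. The lower bound holds for learners who know the whole sequence in advance. The upper bound is attained by one polynomial-time online algorithm, even against an adaptive adversary. As a consequence, if at most $d$ arms sleep per round, the minimax regret is
$$\widetilde\Theta\Big(\min\big\{K^{\frac1{d+2}}T^{\frac{d+1}{d+2}},\ K\sqrt T\big\}\Big).$$
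Thus a single sleeping arm raises the regret from $\sqrt{KT}$ to $K^{1/3}T^{2/3}$ when $K\le T\le K^4$. Beyond that horizon it is as harmful as arbitrary sleeping.

## 1 Introduction

In *dueling bandits* [14, 16], a learner repeatedly selects two arms and observes which one wins a noisy comparison. The model suits search and recommendation, where users compare options more reliably than they score them. In these applications the options on offer also change, as products sell out and services go down.

Saha and Gaillard [10] introduced *sleeping dueling bandits* to capture this. They assumed a total order on the arms and proved gap-dependent bounds, with a lower bound built on one worst-case availability sequence. They stressed that regret should adapt to the sequence that actually occurs, and they listed relaxing the total order as a direction for future work.

We treat these two goals together. Without transitivity, each available set defines its own zero-sum game, and the natural target is an equilibrium of that game, called a von Neumann winner [4]. Known methods give regret $\widetilde O(\sqrt{KT})$ when nothing sleeps and $\widetilde O(K\sqrt T)$ in general. They do not tell us which sequences are easy, or whether a learner can exploit an easy sequence without being told about it.

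> **Figure 1: The setting.** The preference matrix $P$ is unknown and arbitrary. For $t=1,\dots,T$:
> - the adversary reveals a nonempty set $S_t\subseteq[K]$;
> - the learner draws $(x_t,y_t)\in S_t^2$ and sees $o_t\sim\mathrm{Ber}(P(x_t,y_t))$;
> - the learner pays the advantage of the best arm of $S_t$ against its randomized choice.

Our contributions are the following.

**1.** We define the *scattering number* $\Gamma(\mathcal S_T)$ of an availability sequence $\mathcal S_T$ (Def. 1). It measures how many rounds cannot be gathered into large groups of similar sets.

**2.** We prove a lower bound of $\widetilde\Omega(\Gamma(\mathcal S_T))$ for each individual sequence with $|S_t|=\Omega(K)$, even if the learner knows that sequence (Thm. 2).

**3.** We give a polynomial-time algorithm, `SlDB-Pool`, with regret $\widetilde O(\Gamma(\mathcal S_T))$ on every sequence (Thm. 3). So on dense sequences, neither the order of the sets nor advance knowledge of them changes the minimax regret by more than logarithmic factors.

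**4.** We compute $\Gamma$ for several sleeping patterns (Sec. 5). With at most $d$ sleeping arms we get $K^{1/(d+2)}T^{(d+1)/(d+2)}$, capped at $K\sqrt T$. This is the familiar rate of bandits with $d$-dimensional Lipschitz contexts, although the problem has no metric and only $K^2$ parameters.

**Related Works.** Sleeping bandits with rewards were studied by Kleinberg et al. [8]. With stochastic rewards, an upper-confidence rule has regret $\widetilde O(\sqrt{KT})$ on every sequence. For sleeping duels under a total order, [10] obtained $O(KT^{2/3})$. Gaillard et al. [6] obtained $\widetilde O(\mathrm{poly}(K)\sqrt T)$ under strong transitivity.

Dudík et al. [4] allow arbitrary contextual preferences and compete with a policy class $\Pi$ at cost $O(\sqrt{KT\log|\Pi|})$. Here $\log|\Pi|$ grows with the number of distinct sets. Saha and Krishnamurthy [11] introduced best-response regret. Adapting the correlated-equilibrium method of [13], they obtained $\widetilde O(K\sqrt T)$. Their argument extends to sleeping arms, and we use it as a fallback. Schwarz et al. [12] study the computation of equilibria in games with random action sets.

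For one fixed matrix game with observed actions, Hait et al. [7] proved a $t^{-1/2}$ last-iterate rate. Zhang [15] then obtained the optimal $\widetilde O(\sqrt{K/t})$, which corresponds to our problem without sleeping. Our local learner takes from [15] the idea of playing an adaptive average of variance-corrected exponential weights. It also uses specialist updates [5] and a confidence bonus as in [2].

Our homogeneous sets are a one-sided version of the $\varepsilon$-good sets of Malliaris and Shelah [9]. Our dyadic blocks follow Bentley and Saxe [3]. The role of $\Gamma$ resembles that of the independence number for feedback graphs [1].

## 2 Problem Formulation

**Notations.** Let $[K]=\{1,\dots,K\}$ with $K\ge2$. For a vector $\nu$, write $\nu(S)=\sum_{i\in S}\nu(i)$, and let $\nu|_S$ be its restriction to $S$. Matrices act bilinearly, $M(\mu,\nu)=\sum_{i,j}\mu(i)\nu(j)M(i,j)$, and an arm $i$ is identified with the unit mass $\mathbf e_i$. The symbols $\lesssim$ and $\asymp$ hide universal constants. Tildes hide fixed powers of $\log(KT)$.

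**Setup.** The protocol is that of Fig. 1. We assume only that $P\in[0,1]^{K\times K}$ and $P(i,j)+P(j,i)=1$. Put $\Delta=P-\frac12$ and $\mathcal S_T=(S_1,\dots,S_T)$. An arm is *awake* in round $t$ if it lies in $S_t$, and *asleep* otherwise.

**Objective.** For a distribution $p$ on $S$, let
$$\mathrm{gap}_S(p)=\max_{i\in S}\Delta(i,p)\ \ge\ \Delta(p,p)=0 .$$
By the minimax theorem, some $p$ has gap zero. Such a $p$ is a von Neumann winner of $S$.

Let $p_t$ be the average of the conditional laws of $x_t$ and $y_t$, given the past and $S_t$. The *best-response regret* [11] is
$$R_T=\sum_{t=1}^T\mathrm{gap}_{S_t}(p_t).$$
For a fixed sequence, the *policy pseudo-regret* is
$$\bar R_T=\max_{\pi}\ \mathbf E\sum_{t=1}^T\frac{\Delta(\pi(S_t),x_t)+\Delta(\pi(S_t),y_t)}2 ,$$
where $\pi$ ranges over all maps with $\pi(S)\in S$. This is the objective of [10] with the maximum outside the expectation.

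We have $\bar R_T\le\mathbf E R_T$. We prove lower bounds for $\bar R_T$ and upper bounds for $R_T$, so the results apply to both.

**Definition 1 (Scattering number).** Let $\varepsilon\in(0,1]$ and let $I\subseteq[T]$ be a set of rounds.

- $I$ is *$\varepsilon$-homogeneous* if every arm is asleep either in all rounds of $I$ or in at most $\varepsilon|I|$ of them.
- $I$ is *$\varepsilon$-scattered* if $|I|\le K^2/\varepsilon^2$ and every $\varepsilon$-homogeneous subset of $I$ has at most $K/\varepsilon^2$ rounds.

The scattering number is
$$\Gamma(\mathcal S_T)=\sup\{\varepsilon|I| \,:\, \varepsilon\in(0,1],\ I\text{ is }\varepsilon\text{-scattered}\}.$$

The two thresholds have a direct meaning. Solving one game to accuracy $\varepsilon$ takes about $K/\varepsilon^2$ duels, and learning the whole matrix takes about $K^2/\varepsilon^2$. Every sequence satisfies
$$\min\{T,\sqrt{KT}\}\ \le\ \Gamma(\mathcal S_T)\ \le\ \min\{T,K\sqrt T\}.\tag{1}$$
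For the left side, take $I=[T]$ and $\varepsilon=\min\{1,\sqrt{K/T}\}$. For the right side, use $\varepsilon^2|I|\le K^2$ and $|I|\le T$.

**Splitting.** Any set of rounds can be partitioned into $\varepsilon$-homogeneous *classes*. While some part is not homogeneous, take an arm that violates the definition, and split the part according to whether that arm is awake. The result is an *$\varepsilon$-splitting tree*, whose edges are marked awake or asleep. An awake edge multiplies the size of the part by at most $1-\varepsilon$. Hence
$$\text{every root-to-leaf path has at most }\varepsilon^{-1}\log T\text{ awake edges.}\tag{2}$$

## 3 Lower Bound

**Theorem 2 (Lower bound for each sequence).** *For every $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. Fix any sequence $\mathcal S_T$ with $|S_t|\ge\max\{2,\alpha K\}$ for all $t$. For every algorithm, even one that knows $\mathcal S_T$, there is a preference matrix on which*
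$$\bar R_T\ \ge\ c_\alpha\,\frac{\Gamma(\mathcal S_T)}{\log(KT)} .$$

**Proof (sketch).** Suppose first that exactly one of $b_1,\dots,b_n$ sleeps in each round. Give each $b_j$ a *center* arm $c_j$ that it beats by a constant. Then $c_j$ is safe to play only while $b_j$ sleeps. Next, hide among $\Theta(K)$ further arms one arm that does slightly better than the rest against $c_j$. The learner must solve $n$ independent search problems.

Ruling out the wrong centers requires spreading mass over about $n$ arms, so the hidden advantage can be of order $1/n$. The searches then take about $n\cdot Kn^2$ rounds, which gives regret $T/n\approx K^{1/3}T^{2/3}$.

A general scattered set of rounds may have far more distinct sets than there are arms, so centers must be shared. We build a game whose equilibrium first selects a *tag* arm, and then a center that this tag allows. We also make exploration costly in all other rounds. Appendix A has the full proof. $\square$

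**Remark 1.** Some density assumption is needed. If $S_t=\{1,2\}$ in every round, the regret is $\widetilde O(\sqrt T)$ whatever the value of $K$. The upper bound below needs no such assumption.

## 4 `SlDB-Pool`: An Algorithm That Adapts to the Sequence

**Main ideas.** The building block, `Local`$(U,n)$, solves the game on a fixed set $U$ to accuracy about $1/n$. It can also train and play on subsets of $U$. A sleeping arm harms it in two cases: the arm carries much of the current solution, or the arm has missed much of the training. A *load* $w(i)$ records both risks. The learner accepts a set only if the sleeping arms have total load at most one.

Below, $\psi$ denotes clipping to $[-1,1]$.

> **Algorithm 1: `Local`$(U,n)$**
>
> **init:** $\eta=1/(5Kn)$. For $i\in U$, set $W(i)=1$, $Q(i)=n$, $m(i)=0$.
>
> **define:** $w(i)=\dfrac{Q(i)}{Kn}+\dfrac nK\,2^{m(i)/(Kn)}$. A set $S$ is *accepted* if $S\subseteq U$ and $w(U\setminus S)\le1$.
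>
> **To serve an accepted set $S$:**
> 1. Let $p=Q|_S/Q(S)$ and $q=W|_S/W(S)$. Play independent $x,y\sim p$ and observe $o$.
> 2. If $Q(U)\ge2Kn^2$, make no update. Otherwise this is a *training round*, and steps 3–5 are run.
> 3. Let $\kappa(i)=q(i)/p(i)$ for $i\in S$. Let $\tau=\min\{1,K/\kappa(S)\}$ and $\chi=\sum_{i\in S}q(i)\kappa(i)$.
> 4. For $i\in S$, multiply $W(i)$ by $\exp\big(\psi(Z(i))+\sigma(i)-\phi(i)\big)$, where
> $$Z(i)=\eta\tau\big(o-\tfrac12\big)\frac{\mathbf 1(x=i)\,\kappa(y)}{p(i)},\qquad \sigma(i)=\frac{\eta^2\tau^2\chi}{4p(i)},\qquad \phi(i)=3\eta^2K\tau\kappa(i).$$
> 5. Add $\tau q$ to $Q$. Add $\tau$ to $m(i)$ for each $i\in U\setminus S$.

The main algorithm keeps a pool of local learners at each accuracy. It offers each round to the most accurate pool first. A pool stores the rounds it cannot serve, and starts a new learner when it finds a large homogeneous class among them. A pool that has declined too many rounds switches to a fallback that estimates every entry of $P$.

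> **Algorithm 2: `SlDB-Pool`**
>
> **input:** $K$, $T$, and a confidence level $\delta$.
>
> **init:** Let $\lambda=\lfloor\log_2T\rfloor+1$. Let $\bar n$ be the least power of two with $K\bar n^2\ge T$. Each *scale* $n\in\{1,2,4,\dots,\bar n\}$ has an empty list $D_n$, an empty pool, and a copy of the fallback of Lem. 5.
>
> **In round $t$, for $n=\bar n,\bar n/2,\dots,1$:**
> 1. If $|D_n|=K^2n^2$, the fallback of scale $n$ serves $S_t$, and the round ends.
> 2. Otherwise, if some learner in the pool accepts $S_t$, one such learner serves it, and the round ends.
> 3. Otherwise, append $t$ to $D_n$. For each $k\ge0$ such that $2^k$ divides $|D_n|$, the last $2^k$ entries of $D_n$ form a new *block*. Build a $\frac1{24n\lambda}$-splitting tree of each new block. For each of its classes $G$ with $|G|\ge Kn^2$, add `Local`$(U_G,n)$ to the pool, where $U_G=\bigcup_{u\in G}S_u$.
>
> If every scale declines the round, play any available pair.

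The running time is polynomial in $K$ and $T$. From now on, let $\Lambda=\log(2KT/\delta)$.

**Theorem 3 (Regret of `SlDB-Pool`).** *Let $\delta\in(0,1)$. For every preference matrix and every adaptive adversary, with probability at least $1-\delta$,*
$$R_T\ \lesssim\ \Lambda^8\,\Gamma(\mathcal S_T),$$
*where $\mathcal S_T$ is the sequence that actually occurs.*

**Remark 2.** By Thms. 2 and 3, every dense sequence has minimax regret $\widetilde\Theta(\Gamma(\mathcal S_T))$, and one algorithm attains this on all of them. The value $\Gamma(\mathcal S_T)$ does not depend on the order of the sets.

**Proof sketch of Thm. 3.** The first two lemmas bound the regret of each component on the rounds that it serves. These rounds may be chosen adaptively.

**Lemma 4.** *Let $1\le n\le T$. In `Local`$(U,n)$, the loads never decrease and $w(U)\le6n$ always. With probability at least $1-\delta/(2T)^4$, for all $N\le T$, its regret on its first $N$ rounds is $\lesssim Kn\Lambda^3+N\Lambda/n$.*

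**Lemma 5 (after [11, 13]).** *There is a polynomial-time fallback learner that can serve any set. With probability at least $1-\delta/(2T)^4$, for all $N\le T$, its regret on its first $N$ rounds is $\lesssim K\sqrt{N\Lambda}$.*

These lemmas give $R_T\lesssim\Lambda^4\sum_n|D_n|/n$. The main step is to show that half of the declined rounds form a scattered set. The algorithm's failures therefore certify that the sequence is hard.

**Lemma 6.** *On every run and at every scale, $|D_n|/n\lesssim\lambda^3\,\Gamma(\mathcal S_T)$.*

Summing over the scales gives the theorem. Appendix B has the full proofs. $\square$

## 5 Explicit Rates

We now evaluate $\Gamma$ for three kinds of sleeping. The proofs are in Appendix C.

**Corollary 7 (At most $d$ sleeping arms).** *Let $T\ge K\ge4$ and $0\le d\le K/2$. Suppose the adversary may put at most $d$ arms to sleep in each round. Then, uniformly in $d$, the minimax regret is*
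$$\widetilde\Theta\Big(\min\big\{K^{\frac1{d+2}}T^{\frac{d+1}{d+2}},\ K\sqrt T\big\}\Big).$$

**Remark 3 (Comparison with a total order).** In the model of [10], the benchmark is the best available arm, which here is one of the top $d+1$. There are at most $K^{d+1}$ such policies. Sparring EXP4.P [4] therefore has regret $\widetilde O(\sqrt{(d+1)KT})$ against this benchmark. So $d$ enters as a factor under a total order, but it enters the exponent under arbitrary preferences.

**Corollary 8.** *Let $T\ge K$.*

*(a) Nested sets. If $\mathcal S_T$ consists of $N\le K$ distinct nested sets, each shown $T/N$ times, then*
$$\Gamma(\mathcal S_T)\asymp\min\{T,\sqrt{NKT}\}.$$

*(b) Random outages. Suppose each arm sleeps in each round independently with probability $\rho$, where $C\log(KT)/K\le\rho\le\frac12$ for a large universal constant $C$. With probability at least $1-1/T$, the realized sequence has $|S_t|\ge K/4$ for all $t$, and*
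$$\Gamma(\mathcal S_T)=\widetilde\Theta\big(\sqrt{KT}+\min\{\rho T,\ K\sqrt T\}\big).$$

## 6 Conclusion and Perspective

For arbitrary preferences, one combinatorial quantity determines the regret of each dense availability sequence up to logarithmic factors. An efficient learner attains it without advance knowledge. Even one sleeping arm can cost a polynomial factor, which does not happen with stochastic reward feedback.

**Future Works.** Our bounds need not match when the sets have size $o(K)$. The characterization is minimax over all preference matrices. For totally ordered matrices, Thm. 3 still applies, but the exact price of a sequence remains to be determined. We have not optimized the logarithmic factors.

## References

1. N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
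3. J. Bentley, J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.
4. M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT, 2015.
5. Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
6. P. Gaillard, A. Saha, S. Dan. One arrow, two kills: An unified framework for achieving optimal regret guarantees in sleeping bandits. arXiv:2210.14998, 2022.
7. S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
8. R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
9. M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.*, 2014.
10. A. Saha, P. Gaillard. Dueling bandits with adversarial sleeping. arXiv:2107.02274, 2021.
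11. A. Saha, A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. ALT, 2022.
12. T. Schwarz, J. Li, R. Sim, C. K. Ling. Computing equilibria in games with stochastic action sets. arXiv:2602.16234, 2026.
13. Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT, 2020.
14. Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The $K$-armed dueling bandits problem. *J. Comput. Syst. Sci.*, 2012.
15. Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.
16. M. Zoghi, S. Whiteson, R. Munos, M. de Rijke. Relative upper confidence bound for the $K$-armed dueling bandit problem. ICML, 2014.

---

# Supplementary

## A Appendix for Sec. 3

We use a standard change of measure, as in [2]. Let $P$ and $P'$ have entries in $[\frac14,\frac34]$. Suppose they differ by at most $\xi$ on some set of pairs and agree elsewhere. Let $N$ count the duels on those pairs. Each such duel contributes at most $16\xi^2/3$ to the KL divergence. By the chain rule and Pinsker's inequality, every $[0,1]$-valued function $f$ of the transcript satisfies
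$$\mathbf E_{P'}f\le\mathbf E_Pf+2\xi\sqrt{\mathbf E_PN}.\tag{3}$$

Put $\beta=\alpha/128$. Choose $C_\alpha$ so that $K\ge C_\alpha\log(2T)$ implies
$$\beta K\ge1\qquad\text{and}\qquad\lceil2\alpha^{-1}\log(2T)\rceil\le\alpha K/8.$$
We assume $K\ge C_\alpha\log(2T)$ until the last paragraph of A.3. Fix a nonempty $\varepsilon$-scattered set $I$, and let
$$s=K/\varepsilon^2,\qquad h=4\varepsilon^{-1}(1+\log K),\qquad\gamma=1/(128h).$$

### A.1 Tags and centers

**Lemma 9.** *There exist:*

- *a set $B\subseteq[K]$ and disjoint abstract sets $\mathcal T$ (tags) and $\mathcal C$ (centers), the last two linearly ordered by $\prec$, with $|B|+|\mathcal T|+|\mathcal C|\le\alpha K/8$;*
- *sets $F(e)\subseteq B$ for $e\in\mathcal T\cup\mathcal C$, and sets $\mathcal C(g)\subseteq\mathcal C$ for $g\in\mathcal T$;*
- *a set $I'\subseteq I$ with $|I'|\ge\beta^2|I|/4$;*
- *for each $t\in I'$, a tag $g_t$, a center $c_t\in\mathcal C(g_t)$, and a set $X_t\subseteq S_t\cap B$ with $|X_t|\le h$;*

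*such that the following hold.*

*(a) $F(g_t)$ and $F(c_t)$ are disjoint from $S_t$.*

*(b) $X_t$ meets $F(e)$ for every tag $e\succ g_t$, and for every center $e\in\mathcal C(g_t)$ with $e\succ c_t$.*

*(c) Each center equals $c_t$ for at most $4s$ rounds $t\in I'$.*

**Proof.** Take $I_0\subseteq I$ of size $\lceil\beta|I|\rceil$. Since $|I|\le Ks$, we have $L:=\max\{1,|I_0|/s\}\le2\beta K$.

*Step 1: tags.* Start from $I_0$. Split a part $G$ on an arm whenever that arm is awake in at least $s$ rounds of $G$ and asleep in at least $\max\{s,\varepsilon|G|/4\}$ of them. Call the final parts *cells*.

There are at most $L$ cells, and the set $B_1$ of splitting arms has size at most $L$. Every part created by a split has size between $s$ and $Ks$. So each path has at most $4\varepsilon^{-1}\log K$ awake edges.

The tags are the cells. For a cell $G$, let $F(G)$ be the set of arms on the asleep edges of its path, and $X_G$ the set of arms on the awake edges. Set $G'\succ G$ if $G'$ takes the asleep edge where the two paths part. In that case $X_G$ meets $F(G')$.

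*Step 2: keys.* In a cell $G$, call an arm *rare* if it is awake in fewer than $s$ rounds of $G$. We keep at least a quarter of the rounds of each cell, according to three cases.

(i) Suppose $|G|\le4s$. Keep all rounds. They have no key, and we put $Y_t=\emptyset$.

(ii) Suppose $|G|>4s$ and at least half of the rounds have a rare arm awake. Keep those rounds. The *key* $k_t$ is the smallest awake rare arm, and $Y_t=\{k_t\}$.

(iii) Otherwise, let $H$ be the set of rounds of $G$ with no rare arm awake, so that $|H|>|G|/2$. Start with $Y_G=\emptyset$.

While $|H|>|G|/4$, we have $|H|>s$, so $H$ is not $\varepsilon$-homogeneous. Choose an arm that is awake in some round of $H$ and asleep in more than $\varepsilon|H|$ of them. Add it to $Y_G$, and remove from $H$ the rounds in which it sleeps.

Each step removes more than $\varepsilon|G|/4$ rounds, so $|Y_G|\le4/\varepsilon$. Keep the removed rounds. The key $k_t$ is the smallest sleeping arm of $Y_G$, and $Y_t=Y_G\cap S_t$.

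In each cell, any given arm is the key of fewer than $s$ rounds. In case (ii) this holds because keys are rare. In case (iii), an arm of $Y_G$ is not rare and sleeps in more than $\varepsilon|G|/4$ rounds. Since $G$ was not split on it, it sleeps in fewer than $s$ rounds of $G$.

*Step 3: the set $B$.* A random set of $\lceil\beta K\rceil$ arms contains any given key with probability at least $\beta$. So there is such a set $B_2$ for which at least a $\beta$ fraction of the kept rounds have no key or have their key in $B_2$. Let $I'$ consist of these rounds. Then $|I'|\ge\beta^2|I|/4$.

Put $B=B_1\cup B_2$. For $t\in I'$ in cell $G$, put $g_t=G$ and $X_t=X_G\cup(Y_t\cap B)$. Then $|X_t|\le h$, and (a) and (b) hold for tags.

*Step 4: centers.* A cell of type (i) gets one center of its own, with $F=\emptyset$.

For a cell of type (ii), cut its rare arms into consecutive intervals $V_1<\dots<V_r$. Do this so that each interval contains the keys of at most $2s$ rounds, and each but the last contains the keys of at least $s$. Then $r\le2|G|/s$. Give the cell its own centers $e_1\prec\dots\prec e_r$, with
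$$F(e_j)=B\cap(V_1\cup\dots\cup V_{j-1}).$$
A round of $I'$ with key in $V_j$ gets center $e_j$. All of $F(e_j)$ sleeps in that round, and the key lies in $F(e_{j'})$ for every $j'>j$.

Cells of type (iii) share centers. Fix $y\in B_2$, and consider the cells of this type that contain a round with key $y$. Group these cells into batches. Each batch should contain at most $2s$ rounds with key $y$, and all batches but one should contain at least $s$.

Each batch gets one center, with $F=\{y\}$. This center belongs to $\mathcal C(G)$ for every cell $G$ in the batch, and it is assigned to their rounds with key $y$. Rank centers with smaller $y$ higher. Each cell has at most one center per $y$. So if $e\in\mathcal C(g_t)$ ranks above $c_t$, then $F(e)=\{y'\}$ for some $y'\in Y_G\cap B$ with $y'<k_t$. This arm is awake and lies in $X_t$.

Extend these rankings to any linear order on $\mathcal C$. Properties (a)–(c) now hold. The three types use at most $L$, $2L$ and $L+|B_2|$ centers respectively. Therefore
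$$|B|+|\mathcal T|+|\mathcal C|\le6L+2|B_2|\le16\beta K=\alpha K/8.\qquad\square$$

### A.2 The preference matrices

Choose $A_0\subseteq[K]\setminus B$ that meets every $S_t$, $t\le T$, and has size at most $\alpha K/8$. Such a set exists because $\lceil2\alpha^{-1}\log(2T)\rceil$ random arms outside $B$ miss a given $S_t$ with probability at most $1/(2T)$.

Identify the tags and centers with distinct arms outside $B\cup A_0$. Under a uniformly random identification, both $g_t$ and $c_t$ lie in $S_t$ with probability at least $\alpha^2/4$. So we can fix one for which
$$J=\{t\in I':g_t,c_t\in S_t\}\quad\text{satisfies}\quad|J|\ge\alpha^2\beta^2|I|/16.\tag{4}$$
Let $A$ be the set of all remaining arms. Then $|A\cap S_t|\ge3\alpha K/4$ for every $t$.

An instance is a vector $\theta=(\theta_c)_{c\in\mathcal C}$ with $\theta_c\in A\cup\{\bot\}$. Here $\theta_c$ is the hidden arm of center $c$, and $\bot$ means that there is none.

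Set $\Delta=\gamma M$. The matrix $M$ is antisymmetric and vanishes inside each of $A$, $A_0$ and $B$. For $a\in A$, $a_0\in A_0$, $b\in B$, $j\in B\cup\mathcal T$, $e\in\mathcal T\cup\mathcal C$, tags $g,g'$ and centers $c,c'$, its entries are
$$\begin{aligned}
&M(a,j)=1, &&M(a,c)=-7+8\cdot\mathbf 1(\theta_c=a),\\
&M(a_0,j)=2, &&M(a_0,c)=-6,\qquad M(a_0,a)=1,\\
&M(g,g')=16\ \text{ if }g\succ g', &&M(c,c')=8\ \text{ if }c\succ c',\\
&M(g,c)=16\cdot\mathbf 1(c\notin\mathcal C(g)),\quad &&M(b,e)=32h\cdot\mathbf 1(b\in F(e)).
\end{aligned}$$
All entries of $P$ lie in $[\frac14,\frac34]$. Let $A^-(\theta)=A\setminus\{\theta_c:c\in\mathcal C\}$.

**Lemma 10.** *Let $p$ be a distribution on $S_t$.*

*(a) For every $t\le T$, $\mathrm{gap}_{S_t}(p)\ge\gamma\,p(A^-(\theta))$.*

*(b) If $t\in J$ and $a=\theta_{c_t}$ lies in $S_t$, then $\mathrm{gap}_{S_t}(p)\ge\gamma\big(\frac14-p(a)\big)$.*

**Proof.** (a) Let $p^*$ be a von Neumann winner of $S_t$, so that $\Delta(p^*,j)\ge0$ for all $j\in S_t$. Take $a_0\in A_0\cap S_t$.

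For $a\in A^-(\theta)$ and every arm $j$, we have $M(a_0,j)=M(a,j)+1$. Hence $\Delta(p^*,a)=\Delta(p^*,a_0)+\gamma\ge\gamma$. The claim follows from $\mathrm{gap}_{S_t}(p)\ge\Delta(p^*,p)$.

(b) Write $g=g_t$ and $c=c_t$, and put
$$\nu=\mathbf e_a+\mathbf e_g+\mathbf e_c+\frac1h\sum_{b\in X_t}\mathbf e_b .$$
This measure is supported on $S_t$ and has mass at most $4$. By Lem. 9(a) and (b), its four terms contribute at least the following amounts to $M(\nu,j)$.

| $j\in S_t$ | $a$ | $g$ | $c$ | $X_t$ | total |
|---|---|---|---|---|---|
| $j=a$ | 0 | −1 | −1 | −1 | −3 |
| $j\in A\setminus\{a\}$ | 0 | −1 | 7 | −1 | 5 |
| $j\in A_0$ | −1 | −2 | 6 | −2 | 1 |
| $j\in B\cup\{g,c\}$ | 1 | 0 | 0 | 0 | 1 |
| tag $j\prec g$ | 1 | 16 | −16 | 0 | 1 |
| tag $j\succ g$ | 1 | −16 | −16 | 32 | 1 |
| center $j\prec c$ | −7 | 0 | 8 | 0 | 1 |
| center $j\succ c$, $j\notin\mathcal C(g)$ | −7 | 16 | −8 | 0 | 1 |
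| center $j\succ c$, $j\in\mathcal C(g)$ | −7 | 0 | −8 | 32 | 17 |

Since gaps are nonnegative, $4\,\mathrm{gap}_{S_t}(p)\ge\Delta(\nu,p)\ge\gamma(1-4p(a))$. $\square$

### A.3 Proof of Thm. 2

For a set $S$ that occurs in the sequence, let $f_S$ be the empirical distribution of the arms played in the rounds with $S_t=S$. Let $\bar p^{\,\theta}_S=\mathbf E_\theta f_S$. A policy chooses separately for each set, so
$$\bar R_T(\theta)=\sum_{t=1}^T\mathrm{gap}_{S_t}\big(\bar p^{\,\theta}_{S_t}\big).\tag{5}$$

Draw the $\theta_c$ independently. Each equals $\bot$ with probability $\frac12$ and is otherwise uniform on $A$. Let $\mathcal R$ be the mean of $\bar R_T(\theta)$ under this prior.

Let $N_c$ count the duels between $c$ and an arm of $A^-(\theta)$, over all $T$ rounds. Let $n_c$ be its mean over both the prior and the run. By (5) and Lem. 10(a),
$$\sum_cn_c\le2\mathcal R/\gamma.\tag{6}$$

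Fix $t\in J$ and put $c=c_t$. Condition on all coordinates of $\theta$ except $\theta_c$. Write $\theta^\bot$ and $\theta^a$ for the possible completions, and let $A'=S_t\cap A^-(\theta^\bot)$. Then $|A'|\ge\alpha K/2$.

The instances $\theta^\bot$ and $\theta^a$ differ only on the pair $\{a,c\}$, by $8\gamma$. By (3) and Cauchy–Schwarz,
$$\sum_{a\in A'}\bar p^{\,\theta^a}_{S_t}(a)\le1+16\gamma\sqrt{K\,\mathbf E_{\theta^\bot}N_c}.$$
Each $a\in A'$ has prior probability at least $1/(2K)$, and gaps are nonnegative. By Lem. 10(b), the conditional mean of the $t$-th term of (5) is at least
$$\frac\gamma{2K}\Big(\frac{\alpha K}8-1-16\gamma\sqrt{K\,\mathbf E_{\theta^\bot}N_c}\Big)\ \ge\ \frac{\alpha\gamma}{32}-8\gamma^2\sqrt{\frac{\mathbf E_{\theta^\bot}N_c}K}.$$

The average of $\mathbf E_{\theta^\bot}N_c$ over the other coordinates is at most $2n_c$. Now sum over $t\in J$. Using Jensen's inequality, Cauchy–Schwarz, Lem. 9(c) and (6), we get
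$$\mathcal R\ \ge\ \frac{\alpha\gamma|J|}{32}-8\gamma^2\sqrt{\frac{2|J|\cdot4s\cdot2\mathcal R}{\gamma K}}\ =\ \frac{\alpha\gamma|J|}{32}-\frac{32\gamma}{\varepsilon}\sqrt{\gamma|J|\mathcal R}.$$
Since $32\gamma\le\varepsilon$, this forces $\mathcal R\ge(\alpha/64)^2\gamma|J|$. By (4), some instance has $\bar R_T\gtrsim\alpha^6\varepsilon|I|/\log K$. Choosing $\varepsilon|I|\ge\Gamma(\mathcal S_T)/2$ proves the theorem in this case.

*The case $K<C_\alpha\log(2T)$.* By (1), it suffices to prove $\bar R_T\gtrsim\alpha^2\sqrt T$. By averaging, some two arms $i,j$ are both awake in $T'\ge\alpha^2T/2$ rounds. Let $f$ be the empirical distribution of the arms played in those rounds.

In instance $i$, arm $i$ beats every other arm by $\gamma_0=1/(8\sqrt T)$, and all other pairs tie. Its regret is at least $\gamma_0T'(1-\mathbf E_if(i))$. Define instance $j$ in the same way. By (3), $\mathbf E_if(i)+\mathbf E_jf(j)\le\frac32$. So one of the two instances has regret at least $\gamma_0T'/4$. $\square$

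## B Appendix for Sec. 4

### B.1 Proof of Lem. 4

*Loads.* Both $Q$ and $m$ only increase. At all times $Q(U)\le3Kn^2$, and the steps $\tau$ sum to at most $2Kn^2$. So the first terms of the loads sum to at most $3n$.

The second terms initially sum to at most $n$. In a training round, those of the sleeping arms sum to at most $1$, and they are multiplied by $2^{\tau/(Kn)}\le1+\tau/(Kn)$. Their total therefore stays at most $3n$. This gives
$$w(U)\le6n,\qquad m(i)\le Kn\log_2(3K).\tag{7}$$

Below, sums over time run over training rounds, and each term uses the values before the update. Put $\ell=\log_2(3Kn)\lesssim\Lambda$. Since $z\le\log_2(1+z)$ on $[0,1]$, telescoping gives
$$\sum\frac{\tau q(i)}{Q(i)}\le\ell\qquad\text{for each }i\in U.\tag{8}$$

*The potential.* In a training round, take expectations conditionally on the past and on $S$. For $i\in S$,
$$\mu(i):=\mathbf EZ(i)=\eta\tau\Delta(i,q),\qquad\mathbf EZ(i)^2=\sigma(i).$$
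We have $p(i)\ge1/(2Kn)$ and $\tau\chi\le\tau\kappa(S)\le K$. Hence $\mu(i)^2\le\sigma(i)\le\frac1{50}$ and $\phi(i)\le\frac3{25}$.

For all real $z$, $e^{\pm\psi(z)}\le1\pm z+z^2$. Dropping the index $i$, the expected factor by which $W(i)$ is multiplied is therefore at most
$$e^{\mu+2\sigma-\phi}\le1+\mu+2\sigma-\phi+3(\mu^2+4\sigma^2+\phi^2)\le1+\mu+6\sigma-\phi/2.$$
Now average over $i\sim q$. Antisymmetry gives $\sum_iq(i)\mu(i)=0$. Also
$$6\sum_iq(i)\sigma(i)=\tfrac32\eta^2\tau^2\chi\,\kappa(S)\le\tfrac32\eta^2K\tau\chi=\tfrac12\sum_iq(i)\phi(i).$$
The weights of sleeping arms do not change. So $W(U)$ is a nonnegative supermartingale.

For each $i$, the process $\exp\sum\big(\mu(i)-\sigma(i)-\psi(Z(i))\big)$, summed over rounds with $i\in S$, is also a supermartingale. Apply Ville's inequality to these at most $K+1$ processes, each at level $\delta'=\delta/((K+1)(2T)^4)$. With the required probability, for all $i$ and at all times,
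$$\sum_{\text{rounds with }i\in S}\mu(i)\ \le\ \log W(i)+\sum\phi(i)+\log\frac1{\delta'}\ \le\ \log\frac K{\delta'^2}+\sum\phi(i).$$
By (8), $\sum\phi(i)\le3\eta^2K\cdot2Kn^2\ell\le\ell$. Dividing by $\eta$ gives
$$\sum_{\text{rounds with }i\in S}\tau\Delta(i,q)\ \lesssim\ Kn\Lambda.\tag{9}$$

*The gap.* The vector $Q$ equals its initial value plus $\sum\tau q$. The initial value contributes at most $Kn/2$ to $\Delta(i,Q)$. The rounds in which $i$ slept contribute at most $m(i)/2$. By (7) and (9), $\Delta(i,Q)\lesssim Kn\Lambda$ for every $i\in U$.

An accepted set has $Q(U\setminus S)\le Kn$, so also $\Delta(i,Q|_S)\lesssim Kn\Lambda$. If $Q(U)\ge2Kn$, then $Q(S)\ge Q(U)/2$. Otherwise we use that every gap is at most $\frac12$. In both cases,
$$\mathrm{gap}_S(p)\lesssim\frac{Kn\Lambda}{Q(U)}.\tag{10}$$
After training ends, the right side is at most $\Lambda/n$.

Consider now the $r$-th training round, and let $Q(U)$ denote its value at that time. At most $Q(U)$ earlier rounds had $\tau=1$. In an earlier round with $\tau<1$, the terms of (8) summed over $i$ to at least $K/Q(U)$. So there were at most $\ell\,Q(U)$ such rounds.

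It follows that $Q(U)\ge r/(\ell+2)$. By (10), the training rounds cost $\lesssim Kn\Lambda^2\sum_{r\le T}1/r\lesssim Kn\Lambda^3$ in total. $\square$

### B.2 Proof of Lem. 5

Let $n_{ij}$ count this learner's duels on the unordered pair $\{i,j\}$. Let $\widehat\Delta$ be the antisymmetric empirical estimate, set to zero on the diagonal and on unplayed pairs. Put
$$b_{ij}=\min\{1,C\sqrt{\Lambda/n_{ij}}\},\qquad\Delta^+=\widehat\Delta+b,$$
with $b_{ij}=1$ if $n_{ij}=0$. For a large constant $C$, Hoeffding's inequality gives $\Delta\le\Delta^+$ at all times, except with probability $\delta/(2(2T)^4)$.

Given $S$, consider the game on $S$ with payoffs $\Delta^+(x,y)$ and $\Delta^+(y,x)$. The learner draws $(x,y)$ from a coarse correlated equilibrium of this game, found by linear programming. For every $i\in S$,
$$\mathbf E[\Delta(i,y)+\Delta(i,x)]\le\mathbf E[\Delta^+(x,y)+\Delta^+(y,x)]=2\,\mathbf Eb_{xy}.$$
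So the gap is at most $\mathbf Eb_{xy}$. Over $N$ rounds, the realized widths sum to $\lesssim\sum_{\{i,j\}}\sqrt{\Lambda n_{ij}}\le K\sqrt{N\Lambda}$. By Azuma's inequality and a union bound over $N$, their conditional means add at most $O(\sqrt{N\Lambda})$ to this, with the required probability. $\square$

### B.3 Proof of Lem. 6

Fix a scale $n$ and consider the end of the run. Each round of $D_n$ lies in at most $\lambda$ blocks. For a class $G$ that has a learner, let $w_G$ be that learner's final load.

*Discarding atypical rounds.* Each arm of $U_G$ sleeps in at most $|G|/(24n\lambda)$ rounds of $G$. By Lem. 4,
$$\sum_{u\in G}w_G(U_G\setminus S_u)\le\frac{|G|}{4\lambda}.$$
So at most $|G|/(2\lambda)$ rounds $u\in G$ have $w_G(U_G\setminus S_u)>\frac12$. Discard these rounds, for every class with a learner. The remaining set $I\subseteq D_n$ has $|I|\ge|D_n|/2$.

*Witnesses.* Call a block *relevant* to $u\in I$ in either of two cases: it contains $u$, or it appears in the binary decomposition of the part of the list before $u$. At most $2\lambda$ blocks are relevant to $u$.

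We build a measure $\nu_u$ on $S_u$. For each relevant block, send $S_u$ down its splitting tree until it reaches a class $G$, and add the following masses.

- Add unit mass on each arm at which $S_u$ takes the awake edge.
- If $S_u\not\subseteq U_G$, add unit mass on one arm of $S_u\setminus U_G$.
- If $u\in G$ and $G$ has a learner, add $2w_G|_{S_u}$.

By (2) and Lem. 4, the total mass is at most
$$2\lambda(24n\lambda^2+1+12n)\le H:=74n\lambda^3.$$

*Separation.* Fix $v\in I$. We claim that all but at most $\lambda Kn^2$ earlier rounds $u\in I$ satisfy
$$\nu_u(S_u\setminus S_v)+\nu_v(S_v\setminus S_u)\ge1.\tag{11}$$

Each earlier $u$ lies in one block of the binary decomposition before $v$. This block is relevant to both rounds. Let $G$ be the class that $S_v$ reaches in it. There are three cases.

1. Suppose $u\notin G$. The two paths part at an arm that is awake in exactly one of the two rounds. That round's measure has unit mass on this arm, so (11) holds.

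2. Suppose $u\in G$ and $G$ has a learner. This learner existed in round $v$ and did not accept $S_v$. If $S_v\not\subseteq U_G$, then $\nu_v(S_v\setminus S_u)\ge1$. Otherwise $w_G(U_G\setminus S_v)>1$, because loads only increase. Since $u$ was not discarded, $w_G(S_u\setminus S_v)>\frac12$, and again (11) holds.

3. Suppose $u\in G$ and $G$ has no learner. Then $|G|<Kn^2$. There are at most $\lambda$ blocks in the decomposition, so this case covers at most $\lambda Kn^2$ rounds $u$.

This proves the claim.

*Scattering.* Put $\varepsilon=1/(4H)$, and let $E\subseteq I$ be $\varepsilon$-homogeneous. For $u\in E$, each arm of $S_u$ sleeps in at most $\varepsilon|E|$ rounds of $E$. Summing (11) over pairs in $E$ gives
$$\binom{|E|}2-\lambda Kn^2|E|\ \le\ \sum_{u,v\in E}\nu_u(S_u\setminus S_v)\ \le\ H\varepsilon|E|^2=\frac{|E|^2}4.$$
Thus $|E|\le4\lambda Kn^2+2\le K/\varepsilon^2$. Also $|I|\le K^2n^2\le K^2/\varepsilon^2$. So $I$ is $\varepsilon$-scattered, and $\Gamma(\mathcal S_T)\ge|D_n|/(8H)$. $\square$

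### B.4 Proof of Thm. 3

There are at most $\lambda$ scales. Scale $n$ starts at most $\lambda|D_n|/(Kn^2)$ local learners. In all, fewer than $(2T)^4$ learners are used. Apply Lem. 4 or Lem. 5 to each, conditionally on the history at its creation. With probability at least $1-\delta$, all of these bounds hold.

Let $N_n$ be the number of rounds served at scale $n$. Scale $\bar n$ cannot serve before it has declined $K\bar n^2\ge T$ rounds, so $N_{\bar n}=0$. For $n<\bar n$, we have $N_n\le|D_{2n}|$.

The local learners of scale $n$ cost $\lesssim\Lambda^4|D_n|/n+\Lambda N_n/n$ in total. The fallback is used only if $|D_n|=K^2n^2$, and then it costs
$$\lesssim K\sqrt{N_n\Lambda}\le\sqrt\Lambda\Big(K^2n+\frac{N_n}n\Big)=\sqrt\Lambda\,\frac{|D_n|+N_n}n.$$
The rounds declined by every scale cost at most $|D_1|$. Summing these bounds and applying Lem. 6,
$$R_T\lesssim\Lambda^4\sum_n\frac{|D_n|}n\lesssim\Lambda^8\,\Gamma(\mathcal S_T).\qquad\square$$

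## C Appendix for Sec. 5

### C.1 Proof of Cor. 7

Put $x=(T/K)^{1/(d+2)}\ge1$. The claimed rate is $\min\{T/x,K\sqrt T\}$. By Thms. 2 and 3, it suffices to estimate the largest possible $\Gamma$.

*Upper bound.* Let $I$ be $\varepsilon$-scattered, and build an $\varepsilon$-splitting tree of it. Each path has at most $d$ asleep edges, and at most $k=\lfloor\varepsilon^{-1}\log T\rfloor$ awake edges. By Pascal's recursion, the number of classes is at most
$$\binom{k+d}d\le(k+1)^d\le\big(\varepsilon^{-1}\log(eT)\big)^d.$$
Each class has at most $K/\varepsilon^2$ rounds.

If $\varepsilon>\log(eT)/x$, this gives $\varepsilon|I|\le Kx^{d+1}=T/x$. Otherwise $\varepsilon|I|\le T\log(eT)/x$. The cap $K\sqrt T$ comes from (1).

*Lower bound.* The case $d=0$ follows from (1). For $d\ge1$, let $g$ be the least power of two with $g\ge\max\{2,x\}$, so that $g\le2x$. Let $N$ be the largest power of two that is at most $\min\{g^d,K\}$.

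Write $N$ as a product of at most $d$ integers in $[2,g]$. Take disjoint groups of arms with these sizes. This is possible because the sizes sum to at most $N\le K$. There are $N$ ways to put exactly one arm of each group to sleep. Show each of the resulting sets $\lfloor T/N\rfloor$ times, and let $I$ be these rounds. Then $|I|\ge T/2$. In the other rounds, show $[K]$.

Take $\varepsilon=\min\{1/(2g),\sqrt{KN/T}\}$, and let $E\subseteq I$ be $\varepsilon$-homogeneous and nonempty. In each group, some arm sleeps in at least $|E|/g$ rounds of $E$, and hence in all of them. So $E$ uses a single set, and $|E|\le T/N\le K/\varepsilon^2$. Also $|I|\le NK/\varepsilon^2\le K^2/\varepsilon^2$.

Thus $I$ is $\varepsilon$-scattered. Since $N\ge\min\{x^d,K/2\}$ and $\sqrt{Kx^dT}=T/x$, we get $\Gamma\gtrsim\min\{T/x,K\sqrt T\}$. $\square$

### C.2 Proof of Cor. 8

(a) Rounds with the same set are homogeneous. So an $\varepsilon$-scattered $I$ has $|I|\le\min\{T,NK/\varepsilon^2\}$, which gives the upper bound.

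For the lower bound, take $\varepsilon=\min\{\frac12,\sqrt{NK/(2T)}\}$, and let $E$ be $\varepsilon$-homogeneous. The largest set used by $E$ contains an arm that is in none of its other sets. So this set accounts for at least half of $E$, and $|E|\le2T/N\le K/\varepsilon^2$. Also $T\le K^2/\varepsilon^2$. Hence $[T]$ is $\varepsilon$-scattered.

(b) Let $j=\lceil\log_2T\rceil$. For large $C$ we have $j\le\rho K/4$, and the following events hold together with probability at least $1-1/T$.

1. Every round has between $\rho K/2$ and $3K/4$ sleeping arms.
2. Every arm sleeps in at most $2\rho T$ rounds.
3. No $j$ arms sleep together in $K$ or more rounds.

The first two follow from Chernoff bounds. The third fails with probability at most $2^K\binom TK2^{-jK}\le2^K/K!$.

For the upper bound, let $I$ be $\varepsilon$-scattered, and follow the all-awake path of an $\varepsilon$-splitting tree of $I$. By (2), the path has at most $\varepsilon^{-1}\log T$ edges. Each edge removes at most $2\rho T$ rounds, and at most $\min\{T,K/\varepsilon^2\}$ rounds remain at the end. So
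$$\varepsilon|I|\le2\rho T\log T+\sqrt{KT}.$$
Together with (1), this gives the upper bound.

For the lower bound, take $\varepsilon=\min\{\rho/4,K/\sqrt T\}$. Suppose some $\varepsilon$-homogeneous set had more than $K/\varepsilon^2$ rounds. By event 3, fewer than $j$ arms would sleep throughout it. Its rounds would then have fewer than $j+\varepsilon K\le\rho K/2$ sleeping arms on average, contradicting event 1.

Since also $T\le K^2/\varepsilon^2$, the set $[T]$ is $\varepsilon$-scattered. Hence $\Gamma\ge\min\{\rho T/4,K\sqrt T\}$. The term $\sqrt{KT}$ comes from (1). $\square$
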